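# The Sharp Resolution of the Density of States of Three Dimensional Photonic Crystals of Small Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless, isotropic, nonmagnetic dielectrics in three dimensions whose inverse permittivity differs from 1 by at most δ. Fix a small σ>0 and let δ be sufficiently small. We prove that, for a periodic medium, the number of states per unit volume in every frequency interval of relative length at least $\delta^{5/3-\sigma}$ equals the vacuum value up to a factor $1+o(1)$. The estimate is uniform in the lattice, the size of the cell and the shape of the material. As a consequence, no such medium, periodic or not, has a complete band gap of relative width $\delta^{5/3-\sigma}$. The exponent 5/3 is optimal for the density of states: we construct two-phase crystals in which an interval of relative length comparable to $\delta^{5/3+\sigma}$ holds unboundedly many times more states than in vacuum. We do not prove that the exponent is optimal for complete gaps.

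## 1. Introduction

### 1.1. Photonic Crystals of Small Contrast

Photonic crystals were proposed as a way to change the density of electromagnetic states, and if possible to make it vanish on an interval [11, 20]. Huang, Li, Li, Lin, Lin and Tian [7] extended the null space free method of [6] to all 14 Bravais lattices. In their gyroid example the gap disappears as the permittivity approaches that of air. They name supercells, quasicrystals and non-crystalline solids as the next structures to be treated. This leads to a question that no computation on a single cell can settle: how much can a weak dielectric change the spectrum when the lattice, the cell and the shape are all unrestricted?

Large cells do help. Itin [8] computed a complete gap at refractive index 1.55, and Park and Park [15] reached 1.32. For small contrast δ, Maiwald et al. [12] predicted gaps of relative width of order $\delta^2$ by a heuristic count of Bragg gratings.

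Published rigorous limits are much weaker. The min–max principle bounds the relative width of a gap by $O(\delta)$, and refinements of this bound depend on the band index [8]; see also the numerical bounds in [17]. For Schrödinger operators, fine information on the density of states is known at high energy for a fixed smooth periodic or almost periodic potential [13, 16], with constants depending on the potential. For arbitrary bounded potentials, Bourgain and Klein [4] proved log-Hölder continuity in dimensions up to three. These results do not determine the scale at which a weak medium can first reshape the density of states.

### 1.2. Governing Equations

We consider
$$\nabla\times\varepsilon^{-1}\nabla\times\mathbf H=\omega^2\mathbf H,\qquad \nabla\cdot\mathbf H=0\quad\text{in }\mathbb R^3,$$
where ε is scalar, real and measurable, and
$$V:=\varepsilon^{-1}-1,\qquad |V|\le\delta. \tag{1.1}$$
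A medium with $\varepsilon_1\le\varepsilon\le\varepsilon_2$ takes this form after a change of units, with $\delta=(\varepsilon_2-\varepsilon_1)/(\varepsilon_2+\varepsilon_1)$.

If ε is periodic, with Brillouin zone $\mathcal B$ and bands $\omega_j(k)$, the number of states per unit volume in an interval $I$ is
$$N(I)=(2\pi)^{-3}\int_{\mathcal B}\#\{j:\omega_j(k)\in I\}\,dk .$$
In vacuum it equals $N_0(I)=\pi^{-2}\int_I\omega^2d\omega$.

### 1.3. Main Results and Methods

**Theorem 1.1 (vacuum law).** *Let $0<\sigma\le1/2$. There is $\delta_0(\sigma)>0$ such that the following holds for $0<\delta\le\delta_0$. For every lattice, every periodic ε satisfying (1.1), and every $I=[\omega_1,\omega_2]$ with $\omega_1>0$ and $\omega_2\ge(1+\delta^{5/3-\sigma})\omega_1$,*
$$|N(I)-N_0(I)|\le\delta^{\sigma/10}N_0(I).$$

**Corollary 1.2 (complete gaps).** *For σ, δ and $I$ as in Theorem 1.1, the interval $I$ meets the frequency spectrum of every medium satisfying (1.1), periodic or not.*

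**Theorem 1.3 (optimality).** *For every sufficiently small $\sigma>0$ and every $0<\delta\le\delta_1(\sigma)$, there is a periodic medium with $\varepsilon^{-1}\in\{1-\delta,1+\delta\}$ such that*
$$N(I)\ge\delta^{-\sigma/12}N_0(I),\qquad I=[1-\delta^{5/3+\sigma},\,1+\delta^{5/3+\sigma}].$$

Thus the critical scale for the density of states is neither the perturbative scale δ nor the scale $\delta^2$ suggested by counting gratings.

The exponent can be understood as follows. A grating of long wavelength acts on a whole great circle of directions. Hence $\theta^{-1}$ such gratings, each of amplitude about $\theta^2$, can guide light along $\theta^{-2}$ directions. With suitable signs their sum has size $\theta^{3/2}$, which allows $\theta=\delta^{2/3}$. Each of the $\theta^{-2}$ directions can then be given a Bragg mirror of amplitude $\delta\theta=\delta^{5/3}$. Section 5 makes this construction rigorous, and Sections 3 and 4 show that no other arrangement does better.

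Several tools are borrowed. The first reduction is the continuous form of the null space free method [6, 7]. The one-way estimates follow the positive commutator method [10, 14]. The spaces of Section 3 adapt those of Bourgain [3], and working on limited scales for rough coefficients goes back to [1, 19]. The cavities of Section 5 are of Jackiw–Rebbi type [9], and superposed gratings with random phases appear in [12]. The main new step is a local decomposition into a Hilbert–Schmidt part and a part of small rank, which is then summed over scales.

### 1.4. Notations and Organization

We write $D=-i\nabla$, identify a function of $p$ with the corresponding Fourier multiplier, and put $\langle x\rangle=(1+|x|^2)^{1/2}$. Unmarked norms are $L^2$ norms or operator norms, and HS stands for Hilbert–Schmidt.

The relation $X\lesssim Y$ means $X\le CY$, with $C$ independent of δ, the medium and the lattice. The relation $X\lessapprox Y$ means $X\le C_\eta\delta^{-\eta}Y$ for every $\eta>0$. An object said to exist with such bounds may depend on η. A quantity is *negligible* if it is $O(\delta^M)$ for every $M$. We always assume that δ is small.

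Section 2 reduces the problem to scalar one-way operators and a coupling between them. Section 3 analyzes the coupling locally. Section 4 proves Theorem 1.1 and Corollary 1.2, and Section 5 proves Theorem 1.3. Section 6 contains concluding remarks.

## 2. Background

### 2.1. Trace per Unit Volume

For a periodic operator $X$ with Bloch fibers $X(k)$, put
$$\tau(X)=(2\pi)^{-3}\int_{\mathcal B}\operatorname{Tr}X(k)\,dk .$$
This does not change on passing to a sublattice. Let $\|X\|_{p,\tau}=\tau(|X|^p)^{1/p}$, and let $\operatorname{rank}_\tau X$ be the trace of the projection onto the closed range of $X$. We use two standard facts.

- By truncation of singular values, $X$ is the sum of an operator of norm at most $s$ and an operator of τ-rank at most $s^{-p}\|X\|_{p,\tau}^p$. The same holds for the ordinary trace and rank.
- If $X$ is the sum of the lattice translates of $X_0$, then $\|X\|_{1,\tau}$ is at most the trace norm of $X_0$ divided by the cell volume.

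### 2.2. The Null Space Free Form

Let $\Pi(p)$ be the orthogonal projection onto $p^\perp$. Fix a smooth radial χ with $0\le\chi\le|p|$, equal to $|p|$ for $||p|-1|\le1/100$ and to 0 for $||p|-1|\ge1/50$. On divergence-free fields define
$$A=-\Delta+\chi\Pi V\Pi\chi,\qquad n(\lambda)=\tau(1_{A<\lambda}).$$

**Lemma 2.1 (reduction).** *For $|\lambda-1|\le1/200$,*
$$n(\lambda-C\delta^2)\le N([0,\sqrt\lambda))\le n(\lambda+C\delta^2).$$

*Proof.* Fix a Bloch vector outside the reciprocal lattice and take $\nabla\times\mathbf H$ as the unknown. The number of eigenvalues $\omega^2<\lambda$ is the number of negative eigenvalues of $B+\tilde V$ on divergence-free fields, where $B=1-\lambda|D|^{-2}$ and $\tilde V=\Pi V\Pi$. Put
$$\chi_0=\chi/|p|,\qquad S=\tfrac12B^{-1}(1-\chi_0)\tilde V(1+\chi_0).$$
Both $S$ and $BS$ are $O(\delta)$, and $BS+S^*B=\tilde V-\chi_0\tilde V\chi_0$. Hence
$$(1-S)^*(B+\tilde V)(1-S)=B+\chi_0\tilde V\chi_0+O(\delta^2).$$
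Bound the error above and below by $\pm C\delta^2$, multiply on both sides by $|D|$, and divide by $1\pm C\delta^2$. This gives the forms $A-\lambda+O(\delta^2)$. Integration over the Bloch vector completes the proof. ∎

### 2.3. One-Way Operators

Let $e$ range over the six signed coordinate vectors. Choose real functions $\varphi_e$, homogeneous of degree zero and smooth away from 0, with $\sum_e\varphi_e^2=1$ and support in $\{p\cdot e\ge|p|/2\}$. Let $\psi_e$ be χ times a smooth angular cutoff that equals 1 on $\operatorname{supp}\varphi_e$ and is supported in $\{p\cdot e\ge0.4|p|\}$. The support of $\psi_e$ has diameter less than 1.9. Define the scalar operators
$$A_e=-\Delta+\psi_eV\psi_e .$$
All our operators commute with $1_{|D|\le2}$. From now on we restrict them to its range, so that $\tau(1)<\infty$.

The multiplier $J=(\varphi_e\Pi)_e$ maps divergence-free fields isometrically into $L^2(\mathbb R^3;\mathbb C^{18})$. Put $P=JJ^*$ and
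$$\mathbf A_0=\bigoplus_eA_e\otimes I_3,\qquad \mathbf A=JAJ^*+P^\perp\mathbf A_0P^\perp,\qquad W=\mathbf A-\mathbf A_0 .$$
Thus $A$ is unitarily equivalent to the restriction of $\mathbf A$ to $\operatorname{ran}P$.

With $\Psi=\operatorname{diag}(\psi_e)$, the Fourier kernel of $W$ is a constant times $\hat V(p-p')b(p,p')$, where
$$b(p,p')=\chi(p)\chi(p')J(p)J(p')^*+P^\perp(p)\Psi(p)\Psi(p')P^\perp(p')-\Psi(p)\Psi(p').$$
Since $\Psi P=P\Psi=\chi P$,
$$b\in C_c^\infty,\qquad b(p,p)=0. \tag{2.1}$$
We write $W[F]$ for this operator with $V$ replaced by $F$.

**Lemma 2.2 (one-way propagation).**

(a) *Let $E$ be the spectral projection of $A_e$ onto $[1-h,1+h]$. For $t\ge1$ and $x_0\in\mathbb R^3$,*
$$\|\langle(x-x_0)/t\rangle^{-1}E\|^2\lesssim th,\qquad \tau(E)\lesssim h .$$

(b) *Uniformly for $z=1+i\gamma$ with $0<\gamma\le1$,*
$$\tau\big(\varphi_e^2(A_e-z)^{-1}\big)=\tau\big(\varphi_e^2(-\Delta-z)^{-1}\big)+O(\delta).$$

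*Proof.* Take $e=(1,0,0)$ and write $\psi=\psi_e$. Let $w(x_1)>0$ be square integrable at $+\infty$ and satisfy $|(\log w)'|\lesssim(R+|x_1-c|)^{-1}$, where $c\in\mathbb R$ and $R$ is a large constant. Put $a(x_1)=\int_{x_1}^\infty w^2$. We claim that if $\hat u$ is supported in $\Omega=\{p_1\ge1/4,\ |p|\le2\}$ and $\gamma\ge0$, then
$$\|wu\|^2\lesssim|\langle(A_e-1-i\gamma)u,au\rangle|. \tag{2.2}$$
The imaginary part of the inner product is
$$-\operatorname{Re}\langle wD_1u,wu\rangle-\gamma\langle au,u\rangle+\operatorname{Im}\langle V\psi u,[\psi,a]u\rangle .$$
On such $u$, the operator $D_1$ agrees with a smooth multiplier $m\ge1/5$ that is constant outside a compact set. The convolution kernels give $\|[w,m]w^{-1}\|\lesssim1/R$, and they show that $w\psi w^{-1}$ and $w^{-1}[\psi,a]w^{-1}$ are bounded. The imaginary part is therefore at most $-(1/5-C/R-C\delta)\|wu\|^2$. This proves (2.2).

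(a) We may assume $h\le1/4$ and $t\ge R$. The projection $1_\Omega(D)$ commutes with $A_e$. On its range apply (2.2) with $\gamma=0$ and $w=t^{-1/2}\langle(x_1-c)/t\rangle^{-1}$, for which $a\le\pi$.

On the complement $A_e=-\Delta$. Split the remaining part of the spectral shell into six sets on which $p\cdot e'\ge1/4$, and argue in the same way with $V=0$. This proves the first bound.

Taking $t=1$ and using that the frequencies are bounded, we get $|u(x_0)|^2\lesssim h\|u\|^2$ on $\operatorname{ran}E$. This bounds the diagonal of the kernel of $E$ and proves the second bound.

(b) By the resolvent identity, the difference of the two traces is $-\tau(k(D)T)$, where
$$k=\varphi_e^2\psi^2(p^2-z)^{-2},\qquad T=V-V\psi(A_e-z)^{-1}\psi V .$$
Apply (2.2) to $u=(A_e-z)^{-1}\psi f$, with $w=\langle x_1/R\rangle^5$ for $x_1<0$ and $w=\langle x_1/R\rangle^{-1}$ for $x_1>0$. This is legitimate because the resolvent preserves polynomially weighted spaces when $\gamma>0$.

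It follows that the block of $T$ from a unit slab in $x_1$ to its translate by $j$ has norm $O(\delta\langle j\rangle)$ for $j\ge0$ and $O(\delta\langle j\rangle^{-5})$ for $j<0$. The average of the translates of $T$ is a multiplier $\bar T(p)$ with the same block bounds, and $\tau(k(D)T)=(2\pi)^{-3}\int k\bar T\,dp$.

Fix $(p_2,p_3)$, and multiply $\bar T$ by a smooth cutoff in $p_1$ equal to 1 on $\operatorname{supp}k$. Its inverse Fourier transform in $p_1$ then obeys the above bounds pointwise. The function $k$ is a uniformly smooth, compactly supported function times $(p_1-\beta)^{-2}$, with $\operatorname{Im}\beta>0$. Hence its inverse transform is $O(\langle x_1\rangle)$ for $x_1>0$ and decays rapidly for $x_1<0$. Parseval's formula pairs the values at $x_1$ and $-x_1$ and gives $\int k\bar T\,dp_1=O(\delta)$. ∎

## 3. Local Decomposition of the Coupling Operator

Throughout this section $\delta^{2/3}\lesssim\alpha\lesssim\delta^{1/16}$. The function $V$ is real and satisfies $|V|\le\delta$, but it belongs to $L^2(\mathbb R^3)$ instead of being periodic. Fix $\psi=\psi_e$. Let $\mathcal D$ be the Hilbert space of functions with Fourier support in $\{|p|\le2\}$ and norm
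$$\|u\|_{\mathcal D}^2=\alpha^2\|u\|^2+\alpha^{-2}\|(A_e-1)u\|^2 .$$
A prime marks objects formed from the same $V$ and a second cutoff $\psi'=\psi_{e'}$.

### 3.1. Spaces Adapted to Rays

Write $V=V^\flat+V^\sharp$, where $V^\flat$ is obtained by a smooth even frequency cutoff that is supported in $|\xi|\le\alpha$ and equals 1 for $|\xi|\le\alpha/2$. Then $|V^\flat|\lesssim\delta$ and $|\nabla V^\flat|\lesssim\delta\alpha$.

Let ν range over a maximal α-separated subset of the unit sphere. Choose $\zeta_\nu\ge0$ supported in $B(\nu,3\alpha)$, with $|\partial^j\zeta_\nu|\lesssim\alpha^{-|j|}$, such that $\sum_\nu\zeta_\nu\le1$ and equality holds for $||p|-1|\le\alpha$. Define the transport operators
$$L_\nu=2(\nu\cdot D-1)+\psi(\nu)^2V^\flat .$$

Let $K$ be a large constant, on which the implicit constants may depend. For $\lambda=2^j\alpha^2$ with $\alpha^2\le\lambda<2$, let $Y_{\nu,\lambda}$ consist of the functions with Fourier support in $B(\nu,K\alpha)$, with
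$$\|u\|^2_{Y_{\nu,\lambda}}=\lambda\|u\|^2+\lambda^{-1}\|L_\nu u\|^2 .$$
Let $Y_\infty$ consist of the functions with Fourier support in $\{|p|\le2,\ ||p|-1|\ge\alpha\}$, with norm $\||\Delta+1|^{1/2}u\|$. Put
$$\mathcal Y=Y_\infty\oplus\bigoplus_{\nu,\lambda}Y_{\nu,\lambda},$$
and let $\Sigma:\mathcal Y\to L^2$ add the components.

Since $|\nabla V^\flat|\lesssim\delta\alpha\lesssim\alpha^2$, translation by $y$ acts on $\mathcal Y$ with norm $O(\langle y\rangle)$. In particular ψ acts boundedly on $\mathcal Y$.

**Lemma 3.1 (bilinear estimate).** *The form $\int F\,\Sigma\mathbf u\,\overline{\Sigma\mathbf u'}\,dx$ on $\mathcal Y\times\mathcal Y'$ has squared HS norm*
$$\lessapprox\int_{|\xi|\le5}|\hat F(\xi)|^2|\xi|^{-2}d\xi .$$
*If $\psi=\psi'$, the weight $|\xi|^{-2}$ can be replaced by $|\xi|^{-1}$.*

*Proof.* Squared HS norms add over pairs of components, and λ takes only logarithmically many values. Fix $Y=Y_{\nu,\lambda}$ and $Y'=Y'_{\nu',\lambda'}$, and put
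$$q=\alpha+|\nu\times\nu'|,\qquad \kappa=\max(\lambda,\lambda')+\alpha q .$$

**Part I. Transversality.** On a line parallel to ν we have $\sup|u|^2\lesssim\int|u||L_\nu u|$. Therefore
$$\int_{\nu^\perp}\sup_s|u(y+s\nu)|^2dy\lesssim\|u\|_Y^2 . \tag{3.1}$$
Bernstein's inequality in $y$ gives $|u(x)|\lesssim\alpha\|u\|_Y$. Hence, for $f\in L^2$,
$$\|u\mapsto fu\|_{HS(Y,L^2)}\lesssim\alpha\|f\| . \tag{3.2}$$
We claim that
$$\Big\|\int fu\bar u'\,dx\Big\|_{HS(Y\times Y')}^2\lesssim\alpha^2\kappa^{-1}\|f\|^2 . \tag{3.3}$$
If $\max(\lambda,\lambda')\ge\alpha q/2$, apply (3.2) to one factor and use the $L^2$ norm of the other.

Otherwise $|\nu\times\nu'|>\alpha$. Choose a unit vector $n\perp\nu'$ with $n\cdot\nu=|\nu\times\nu'|$, and consider the slabs $S_j=\{j\le\alpha x\cdot n<j+1\}$. By (3.1), $\|u\|^2_{L^2(S_j)}\lesssim(\alpha q)^{-1}\|u\|_Y^2$.

Take a real Schwartz function $g$ on $\mathbb R$ with compact Fourier support and $g\ge1$ on $[0,1]$, and put $g_j=g(\alpha x\cdot n-j)$. These functions commute with $L'_{\nu'}$. So $u'\mapsto(g_ju')_j$ is bounded from $Y'$ into a direct sum of copies of $Y'$ with a larger $K$. Write the form as
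$$\sum_j\int(f1_{S_j}/g_j)\,u\,\overline{g_ju'}\,dx$$
and apply (3.2) in each copy. This proves (3.3).

This argument uses no relation between the potentials in $L_\nu$ and $L'_{\nu'}$. Thus (3.3) holds uniformly for translates of $u$ and $u'$. It also holds with $u$ replaced by a component of $\alpha^{-1}(D-\nu)u$, which is a superposition of translates with bounded total weight. The same applies to $u'$.

**Part II. A transport equation for the product.** Let $\varsigma=1$ if $\nu\cdot\nu'\ge0$ and $\varsigma=-1$ otherwise, so that $|\nu-\varsigma\nu'|\lesssim q$. Put $c_0=(\psi(\nu)^2-\varsigma\psi'(\nu')^2)/2$. Choose a unit vector μ and a real number $c$ with $|\mu-\nu|+|c-c_0|\lesssim q$, and set
$$Z=\mu\cdot D+cV^\flat-\mu\cdot(\nu-\nu').$$
The product rule gives
$$\begin{aligned}Z(u\bar u')={}&\tfrac12(L_\nu u)\bar u'-\tfrac\varsigma2u\overline{L'_{\nu'}u'}+(c-c_0)V^\flat u\bar u'\\&+\big((\mu-\nu)\cdot(D-\nu)u\big)\bar u'-u\,\overline{(\mu-\varsigma\nu')\cdot(D-\nu')u'} .\end{aligned}$$

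Let $\mathfrak p:Y\otimes\overline{Y'}\to L^2$ be the product map on the Hilbert tensor product. Then (3.3) says that $\|\mathfrak p\|^2\lesssim\alpha^2/\kappa$. Apply (3.2) to the first two terms above and (3.3) to the others, using $\delta\lesssim\alpha$. This gives $\|Z\mathfrak p\|^2\lesssim\alpha^2\kappa$. Hence $\|(\kappa+|Z|)^{1/2}\mathfrak p\|\lesssim\alpha$, and by duality
$$\big\|\langle u\bar u',f\rangle\big\|_{HS(Y\times Y')}^2\lesssim\alpha^2\langle(\alpha q+|Z|)^{-1}f,f\rangle . \tag{3.4}$$

**Part III. Summation.** For a given pair we may replace $\bar F$ by its Fourier restriction to any set containing $B(\nu-\nu',2K\alpha)$. We use repeatedly that, for a unit vector μ, the variable $\mu\cdot\nu$ is uniformly distributed with respect to surface measure.

*Case I: $\varsigma=1$.* A frequency ξ occurs only for pairs with $|\xi-(\nu-\nu')|\lesssim\alpha$. For these pairs $q\approx\alpha+|\xi|$, and each ν has $O(1)$ partners. Also $|2\nu\cdot\xi-|\xi|^2|\lesssim\alpha$, so there are $O(1/(\alpha|\xi|))$ such pairs. By (3.3) their total weight is $O(|\xi|^{-2})$.

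If $\psi=\psi'$, take $\mu=\nu$ and $c=0$. The symbol of $Z$ is $\nu\cdot\xi-|\xi|^2/2+O(\alpha q)$, and moving ν by α changes it by $O(\alpha q)$. So (3.4) gives a total weight
$$\lesssim\int_{S^2}\frac{d\nu}{\alpha^2+|\nu\cdot\xi-|\xi|^2/2|}\lessapprox|\xi|^{-1}.$$

*Case II: $\varsigma=-1$.* Group the pairs according to the point $\xi_0\in\alpha\mathbb Z^3$ nearest to $\nu-\nu'$. In one group use
$$\mu=\xi_0/|\xi_0|,\qquad c=(\psi(\mu)^2+\psi'(-\mu)^2)/2,$$
and let $f$ be the Fourier restriction of $\bar F$ to $B(\xi_0,3K\alpha)$.

Because $\nu+\nu'\perp\nu-\nu'$, we have $\mu\cdot(\nu-\nu')=2\mu\cdot\nu+O(\alpha q)$. Moving ν by α changes $\mu\cdot\nu$ by $O(\alpha q)$, and each ν occurs $O(1)$ times in the group. All the operators $Z$ in the group are shifts of the single self-adjoint operator $\mu\cdot D+cV^\flat$. By the spectral theorem and (3.4), the group contributes at most
$$C\|f\|^2\sup_{x\in\mathbb R}\int_{S^2}\frac{d\nu}{\alpha^2+|x-2\mu\cdot\nu|}\lessapprox\|f\|^2 .$$
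The balls $B(\xi_0,3K\alpha)$ have bounded overlap and lie in $1\le|\xi|\le3$.

*Case III: $Y_\infty\times Y'_{\nu',\lambda'}$, or the reverse order.* Split $\hat F$ into cubes of side α. The products of the pieces with $\bar u'$ have Fourier supports of bounded overlap. By (3.2), the weight at ξ is $O(\alpha^2/(\alpha+||\nu'-\xi|^2-1|))$. Its sum over $\nu'$ is $\lessapprox|\xi|^{-1}$.

*Case IV: $Y_\infty\times Y_\infty$.* The weight is at most a constant times
$$\int_{|p|\le2}\frac{dp}{(\alpha+|p^2-1|)(\alpha+|(p+\xi)^2-1|)}\lessapprox|\xi|^{-1},$$
as one sees by integrating first over the angles. ∎

### 3.2. Commutators with Frequency Cutoffs

Put $w_\nu=\alpha^2+|L_\nu|$ and $|f|_\nu=\|w_\nu^{1/2}f\|$. Define
$$r_\nu=\int\frac{|\xi|^2|\widehat{V^\flat}(\xi)|^2}{\alpha^2+|\nu\cdot\xi|}\,d\xi .$$
Since $|\xi|\le\alpha$ in this integral, summation over the sphere gives
$$\sum_\nu r_\nu\lessapprox\alpha^{-1}\|V\|^2 . \tag{3.5}$$

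**Lemma 3.2 (commutators).** *Let ζ be supported in $B(\nu,K\alpha)$, with $|\partial^j\zeta|\lesssim\alpha^{-|j|}$. Then*
$$w_\nu^{-1/2}[L_\nu,\zeta]w_\nu^{-1/2}\qquad\text{and}\qquad[w_\nu^{1/2},\zeta]w_\nu^{-1/2}$$
*have squared HS norms $\lessapprox r_\nu$.*

*Proof.* Solve $2\nu\cdot\nabla\vartheta=\psi(\nu)^2V^\flat$. Conjugation by $e^{i\vartheta}$ turns $L_\nu$ into $2(\nu\cdot D-1)$ and turns ζ into
$$\int\check\zeta(y)e^{i\Theta_y}T_y\,dy,\qquad \Theta_y(x)=\vartheta(x)-\vartheta(x-y),$$
where $T_y$ is translation by $y$. The commutator replaces $e^{i\Theta_y}$ by $f_y=2\nu\cdot D\,e^{i\Theta_y}$.

On one line parallel to ν, multiplication by $f_y$ between the two weights has squared HS norm at most a constant times
$$\int|\hat f_y(k)|^2\,\frac{\log(2+|k|/\alpha^2)}{\alpha^2+|k|}\,dk .$$
The weight in this integral is at most a constant times
$$\int_0^{\alpha^{-2}}\frac{|e^{ikr}-1|^2}{k^2r^2}\log\frac2{\alpha^2r}\,dr .$$
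Apply Plancherel's theorem and $|e^{ia}-e^{ib}|\le|a-b|$, and integrate over the lines. The result is bounded by a constant times
$$\int_0^{\alpha^{-2}}\|\Theta_y(\cdot+r\nu)-\Theta_y\|^2\log\frac2{\alpha^2r}\,\frac{dr}{r^2}\lessapprox|y|^2r_\nu ,$$
because
$$\|\Theta_y(\cdot+r\nu)-\Theta_y\|^2\lesssim|y|^2\int|\xi|^2|\widehat{V^\flat}|^2\min(r^2,|\nu\cdot\xi|^{-2})\,d\xi .$$

For fixed $y_\parallel=y\cdot\nu$, the squared HS norm is an integral over $y_\perp$. Minkowski's inequality in $y_\parallel$ now proves the first assertion, since
$$\int\Big(\int|\check\zeta|^2|y|^2dy_\perp\Big)^{1/2}dy_\parallel\lesssim1 .$$

In the spectral representation of $L_\nu$, the kernel of the second operator is that of the first multiplied by
$$\frac{(w(x)^{1/2}-w(x')^{1/2})\,w(x)^{1/2}}{x-x'},\qquad w(x)=\alpha^2+|x| .$$
This factor has modulus at most 1, so it does not increase the HS norm (cf. [2]). ∎

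### 3.3. Decomposition of Approximate Solutions

**Lemma 3.3 (decomposition along rays).** *For every $\eta>0$ there are a constant $K$, a closed subspace $\mathcal D_0\subset\mathcal D$ of codimension $\lessapprox\delta^{-2\eta}\alpha^{-1}\|V\|^2$, and a linear map $u\mapsto\mathbf u$ from $\mathcal D_0$ to $\mathcal Y$ such that*
$$\Sigma\mathbf u=u,\qquad\|\mathbf u\|_{\mathcal Y}\lesssim\|u\|_{\mathcal D}.$$

*Proof.* An HS operator $C$ has norm at most $\delta^\eta$ on a subspace of codimension at most $\delta^{-2\eta}\|C\|_{HS}^2$. We call the passage to such a subspace *trimming*. Every trimming below is a set of linear conditions on $u$. Their total number obeys the stated bound, by (3.5) and Lemmas 3.1 and 3.2.

**Part I. One direction.** Let $\hat f$ be supported in $B(\nu,3\alpha)$, and write $L=L_\nu$. We show that, after $\lessapprox\delta^{-2\eta}r_\nu$ linear conditions on $f$, there is a linear decomposition
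$$f=\sum_\lambda f_\lambda,\qquad\sum_\lambda\|f_\lambda\|_{Y_{\nu,\lambda}}^2\lesssim|f|_\nu^2 . \tag{3.6}$$
Let $m_\lambda=\lambda^2(L^2+\lambda^2)^{-1}$, except that $m_\lambda=1$ for the largest λ and $m_{\alpha^2/2}=0$. Put $g_\lambda=(m_\lambda-m_{\lambda/2})f$. The spectral theorem, together with $\|Lf\|\lesssim\alpha\|f\|$ for the largest λ, gives the norm bound in (3.6) for the functions $g_\lambda$. It remains to localize their frequencies.

Each $g_\lambda$ is a bounded linear combination of $f$ and of functions $Rf$, where $R=(L\pm i\lambda')^{-1}$ and $\lambda'\ge\alpha^2$. Fix an integer $n\ge10/\eta$. Choose cutoffs $\zeta^j$, $1\le j\le n$, as in Lemma 3.2, equal to 1 on $B(\nu,(2j+1)\alpha)$ and supported in $B(\nu,(2j+2)\alpha)$. Then
$$R\zeta^j=\zeta^jR+R[\zeta^j,L]R,\qquad \zeta^{j+1}[\zeta^j,L]=[\zeta^j,L].$$
By iteration, $Rf$ is a function with Fourier support in $B(\nu,(2n+2)\alpha)$, plus
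$$R[\zeta^n,L]R\cdots[\zeta^1,L]Rf .$$
Since $w_\nu^{1/2}Rw_\nu^{1/2}$ is bounded, we can trim the $n$ commutators successively by Lemma 3.2. The last expression is then $O(\alpha^{-2}\delta^{n\eta}\|f\|)=O(\delta^8\|f\|)$.

Take $K=2n+3$, let $S$ be the sharp Fourier projection onto $B(\nu,K\alpha)$, and put $f_\lambda=Sg_\lambda$. The commutator $[L,S]$ has norm $O(\delta)$ and annihilates functions with Fourier support in $B(\nu,(K-1)\alpha)$. This proves (3.6).

**Part II. The a priori estimate.** For $u\in\mathcal D$ put
$$u_\nu=\zeta_\nu u,\qquad u_\infty=u-\sum_\nu u_\nu,\qquad v_\nu=\operatorname{sgn}(L_\nu)u_\nu,$$
$$M^2=\|u_\infty\|_{Y_\infty}^2+\sum_\nu|u_\nu|_\nu^2 .$$
Trim the second operator of Lemma 3.2, so that $|\zeta_\nu v_\nu|_\nu\lesssim|u_\nu|_\nu$. Apply Part I to $u_\nu$ and to $\zeta_\nu v_\nu$. We obtain $\mathbf u,\mathbf v\in\mathcal Y$, linear in $u$ and of norm $O(M)$, with $\Sigma\mathbf u=u$ and $\Sigma\mathbf v=\sum_\nu\zeta_\nu v_\nu$. It suffices to prove $M\lesssim\|u\|_{\mathcal D}$.

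Because $\delta^2\lesssim\alpha^3$,
$$\|u_\infty\|_{Y_\infty}^2\lesssim\alpha^{-1}\big(\|(A_e-1)u\|^2+\delta^2\|u\|^2\big)\lesssim\|u\|_{\mathcal D}^2 .$$
Hence $M^2\le C\|u\|_{\mathcal D}^2+\sum_\nu\langle L_\nu u_\nu,v_\nu\rangle$.

Let $S_\nu$ be the Fourier projection onto $B(\nu,4\alpha)$. From $-\Delta-1=2(\nu\cdot D-1)+|D-\nu|^2$ we get
$$L_\nu u_\nu=\zeta_\nu(A_e-1)u-\zeta_\nu\psi V^\sharp\psi u+[L_\nu,\zeta_\nu]u+O(\alpha^2\|S_\nu u\|).$$
The first and last terms contribute $O(\|u\|_{\mathcal D}^2)$ to the sum.

The second term contributes $-\langle V^\sharp\psi\Sigma\mathbf u,\psi\Sigma\mathbf v\rangle$. By Lemma 3.1 with equal cutoffs, this form has squared HS norm $\lessapprox\alpha^{-1}\|V\|^2$. After trimming, it is $O(\delta^\eta M^2)$.

In the third term we may replace $u$ by
$$\tilde u_\nu=S_\nu u_\infty+\sum_{|\nu'-\nu|\le7\alpha}u_{\nu'} .$$
For these $\nu'$, we have $L_\nu-L_{\nu'}=O(\alpha^2)$ on functions with Fourier support in $B(\nu',K\alpha)$. So (3.6) gives $|u_{\nu'}|_\nu\lessapprox|u_{\nu'}|_{\nu'}$. Also $|S_\nu u_\infty|_\nu^2\lesssim\alpha\|S_\nu u_\infty\|^2$. Thus $\sum_\nu|\tilde u_\nu|_\nu^2\lessapprox M^2$. After trimming the first operator of Lemma 3.2, this term contributes $\lessapprox\delta^\eta M^2$.

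We conclude that $M^2\lesssim\|u\|_{\mathcal D}^2+\delta^{\eta/2}M^2$. Since $M$ is finite, the lemma follows. ∎

**Theorem 3.4 (local decomposition).** *For $F\in L^2$, each matrix entry of $W[F]$, regarded as a form on $\mathcal D\times\mathcal D'$, is the sum of a form of HS norm $\lessapprox\|F\|$ and a form of rank $\lessapprox\alpha^{-1}\|V\|^2$.*

*Proof.* By (2.1), $b(p,p')=\sum_j(p_j-p'_j)b_j(p,p')$ with $b_j\in C_c^\infty$. Fourier inversion of $b_j$ represents the entry as a superposition, with rapidly decreasing weights, of operators $T_yF_jT_{y'}$, where $\hat F_j=\xi_j\hat F1_{|\xi|\le5}$.

By Lemma 3.1, the resulting form on $\mathcal Y\times\mathcal Y'$ has HS norm $\lessapprox\|F\|$. Pull it back to $\mathcal D_0\times\mathcal D_0'$ by Lemma 3.3, and extend it by zero on the orthogonal complements. The remainder has rank at most the sum of the two codimensions. ∎

## 4. The Density of States

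### 4.1. Summation over Scales

We return to periodic $V$.

**Theorem 4.1 (global decomposition).** *Let $\delta^{5/3}\le\gamma\le\delta^{1/6}$ and $\delta^{1/12}\le s\le1$, and put $G=(\gamma+|\mathbf A_0-1|)^{-1/2}$. Then $W=W_1+W_2$, where $W_1$ and $W_2$ are bounded, self-adjoint and periodic with respect to a sublattice, and*
$$\|GW_1G\|\lesssim s,\qquad\operatorname{rank}_\tau W_2\lessapprox s^{-2}\delta^2\gamma^{-1/5}.$$

*Proof.* The part of $GWG$ in which $|\mathbf A_0-1|>\delta^{1/6}$ on either side has norm $O(\delta\cdot\delta^{-1/12}\delta^{-5/6})=O(\delta^{1/12})$.

Split the rest into matrix entries and dyadic spectral windows. There are logarithmically many pieces. Each is, up to bounded factors,
$$X=(hh')^{-1/2}E'WE,\qquad\gamma\le h,h'\lesssim\delta^{1/6},$$
where $W$ now denotes one entry, and $E,E'$ are spectral projections of $A_e,A_{e'}$ within distances $h,h'$ of 1. Taking adjoints if necessary, assume $h'\le h$. We shall show that
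$$X=X_1+X_2,\qquad\|X_1\|_{1,\tau}+\|X_2\|_{2,\tau}^2\lessapprox\delta^2h^{-1/5}. \tag{4.1}$$
The theorem then follows by truncating singular values at $s$, taking Hermitian parts, and multiplying on both sides by $G^{-1}$.

Choose a sublattice whose cell is very large and nearly cubic, and subdivide it dyadically. We call the pieces cubes and make all choices periodically. We use cubes $Q$ with sides $t$ between $t_0\approx\delta^{-1/8}$ and $t_*\approx h^{-4/5}$. Then $th\lesssim1$, and $\alpha=t^{-1/2}$ is in the range of Section 3.

Form $\mathcal D_Q$ with this α and with the potential $V1_{4Q}$. Let $\phi_Q$ be a smooth cutoff at scale $t$, equal to 1 on $2Q$ and supported in $3Q$. With $x_Q$ the center of $Q$, put
$$r_Q=1_{|D|\le2}\,\phi_QE,\qquad w_Q=\langle(x-x_Q)/t\rangle^{-2}.$$
Commute $\phi_Q$ through $A_e$, using that the frequencies are bounded and that the kernel of ψ decays rapidly. This gives
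$$\|r_Qu\|_{\mathcal D_Q}^2\lesssim t^{-1}\|w_QEu\|^2+t\|w_Q(A_e-1)Eu\|^2 .$$
Lemma 2.2(a) and the bound $\sum_Qw_Q^2\lesssim1$, for cubes of one size, now imply
$$\|r_Qu\|_{\mathcal D_Q}^2\lesssim h\|u\|^2,\qquad\sum_Q\|r_Qu\|_{\mathcal D_Q}^2\lesssim t^{-1}\|u\|^2 . \tag{4.2}$$
The same bounds hold with primes.

The difference $W[V1_Q]-\phi_QW[V1_Q]\phi_Q$ has negligible trace norm. Theorem 3.4 therefore gives, up to negligible trace norm,
$$(hh')^{-1/2}E'W[V1_Q]E=K_Q+\big(\text{rank}\lessapprox\delta^2t^{7/2}\big). \tag{4.3}$$
Here $K_Q=(hh')^{-1/2}(r'_Q)^*g_Qr_Q$, with $\|g_Q\|_{HS}\lessapprox\delta t^{3/2}$. By (4.2), $\|K_Q\|_{HS}\lessapprox\delta t^{3/2}$ as well. For $t=t_0$ the rank bound is less than 1, so the finite rank term is absent.

The left side of (4.3) is additive in $Q$. Let $Q'$ run over the eight children of $Q$. Up to negligible trace norm, $\sum_{Q'}K_{Q'}-K_Q$ has rank $\lessapprox\delta^2t^{7/2}$ and HS norm $\lessapprox\delta t^{3/2}$. Its trace norm is therefore
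$$\lessapprox(\delta^2t^{7/2})^{1/2}\,\delta t^{3/2}=t^3\cdot\delta^2t^{1/4}.$$
Telescoping over the scales, we get $X=X_1+X_2$, where $X_2$ is the sum of $K_Q$ over the cubes of side $t_*$ and $\|X_1\|_{1,\tau}\lessapprox\delta^2t_*^{1/4}$.

Finally, factor $(hh')^{1/2}X_2$ as the row $((r'_Q)^*g_Q)_Q$ times the column $(r_Q)_Q$. By (4.2), the row has squared HS norm $\lessapprox\delta^2h'$ per unit volume, and the column has squared operator norm $O(1/t_*)$. Hence $\|X_2\|_{2,\tau}^2\lessapprox\delta^2/(ht_*)$. With $t_*\approx h^{-4/5}$, both bounds are those of (4.1). ∎

### 4.2. Proof of Theorem 1.1

Apply Theorem 4.1 with $\gamma\approx\delta^{5/3-\sigma/2}$ and $s=\delta^{\sigma/8}$. Put $z=1+i\gamma$ and $\mathbf A_1=\mathbf A_0+W_1$. A Neumann series gives
$$(\mathbf A_1-z)^{-1}-(\mathbf A_0-z)^{-1}=G\,O(s)\,G,$$
and $\tau(G^2)\lessapprox1$ by Lemma 2.2(a). The difference $(\mathbf A-z)^{-1}-(\mathbf A_1-z)^{-1}$ has norm at most $2/\gamma$ and τ-rank $\lessapprox\gamma\delta^{\sigma/4}$. Consequently,
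$$\tau((A-z)^{-1})=\tau(P(\mathbf A-z)^{-1})=2\sum_e\tau\big(\varphi_e^2(A_e-z)^{-1}\big)+O(\delta^{\sigma/9}).$$
By Lemma 2.2(b), the main term equals its vacuum value up to $O(\delta)$.

Let $\mathcal P(x)=\gamma/(x^2+\gamma^2)$, and let $n_0(\lambda)=\lambda^{3/2}/(3\pi^2)$ be the vacuum counting function in the variable $\lambda=\omega^2$. Taking imaginary parts, we obtain
$$\int\mathcal P(\lambda-1)\,dn(\lambda)=\pi n_0'(1)+O(\delta^{\sigma/9}).$$

Let $d\tilde n$ be the Maxwell density of states in the variable λ, restricted to $[0,4]$. Its total mass is $O(1)$ by the min–max principle. The function $\mathcal P$ decreases in $|x|$, changes by a factor $1+O(\delta^2/\gamma)$ under a shift of size $O(\delta^2)$, and is $O(\gamma)$ for $|x|\ge1/400$. Lemma 2.1 therefore allows us to replace $dn$ by $d\tilde n$.

The class (1.1) is invariant under dilations. Hence, uniformly for $\lambda_0\in[1/2,2]$,
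$$\int\mathcal P(\lambda-\lambda_0)\,d\tilde n(\lambda)=\pi n_0'(\lambda_0)+O(\delta^{\sigma/9}). \tag{4.4}$$
In particular, intervals of length γ in $[1/2,2]$ have mass $O(\gamma)$.

Integrate (4.4) over an interval $I'\subset[1,3/2]$. Since
$$\int_{I'}\mathcal P(\lambda-\lambda_0)\,d\lambda_0=\pi1_{I'}(\lambda)+O\Big(\frac\gamma{\gamma+\operatorname{dist}(\lambda,\partial I')}\Big),$$
we get
$$\tilde n(I')=\int_{I'}dn_0+O\big(\delta^{\sigma/9}|I'|+\gamma\log(1/\gamma)\big).$$
If $|I'|\gtrsim\delta^{5/3-\sigma}$, the relative error is $O(\delta^{\sigma/9})$. Dilation and subdivision give the theorem for every admissible interval. ∎

### 4.3. Proof of Corollary 1.2

Let $\mathcal M$ be the first order Maxwell operator, which is self-adjoint for the energy norm $\int\varepsilon|\mathbf E|^2+|\mathbf H|^2$. Suppose that $I$ has distance $d>0$ from its spectrum. Extend the restriction of ε to a cube of side $L$ periodically.

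Fix a Bloch vector of the new medium. Let $u_j=(\mathbf E_j,\mathbf H_j)$ be its orthonormal eigenfields on one cell with frequencies $\omega_j\in I$. Choose a cutoff φ supported inside the cube, equal to 1 outside a boundary layer of thickness $\sqrt L$, with $|\nabla\phi|\lesssim L^{-1/2}$. Then
$$d\|\phi u_j\|\lesssim\|(\mathcal M-\omega_j)\phi u_j\|\lesssim L^{-1/2}.$$
So all but $o(1)$ of the mass of each $u_j$ lies in the layer.

The fields $\mathbf H_j$ are orthogonal, have squared norm $1/2$, and are bounded in $H^1$. For a suitable $K$ independent of $L$, their parts with frequencies at most $K$ therefore have norm at least $1/4$ on the layer. By Bessel's inequality, the sum of the squared moduli of these parts is $O(K^3)$ at every point.

The number of eigenfields is thus $O(K^3L^{5/2})$, uniformly in the Bloch vector. Hence $N(I)\to0$ as $L\to\infty$, which contradicts Theorem 1.1. ∎

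## 5. A Crystal That Attains the Exponent

Fix a small $\sigma>0$. Constants in this section may depend on σ. Put
$$\rho=\delta^{\sigma/12},\qquad\Xi=\log(1/\delta),\qquad m=\lceil\delta^{-2/3}\rceil,\qquad\theta=1/m,$$
$$q=\theta\rho^5,\qquad E=q^2/\rho,\qquad a=E/\rho,\qquad\ell=E^{-1/2}.$$
Thus $q\ell=\rho^{1/2}$ and $\ell^{-1}=\theta\rho^{9/2}$.

### 5.1. Guided Waves

The Rudin–Shapiro signs $\varsigma_j=\pm1$ satisfy $|\sum_{j\le m}\varsigma_je^{ijx}|\lesssim\sqrt m$ for all real $x$ [18]. Hence
$$V_1=a\sum_{j=1}^m\varsigma_j\big[\cos q(x_1-j\theta x_3)+\cos q(x_2-j\theta x_3)\big]$$
satisfies $|V_1|\lesssim\delta\rho^8$.

Consider the $m^2$ unit vectors $d$ parallel to $(j_1\theta,j_2\theta,1)$, with $1\le j_1,j_2\le m$. Their mutual distances are $\gtrsim\theta$. Exactly two terms of $V_1$ are constant along a given $d$. Call a line parallel to $d$ a *channel* if both terms take their minimum on it. The channels of direction $d$ meet the plane $x_3=0$ in a square lattice of spacing $2\pi/q$.

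Use coordinates $s$ along a channel and $y$ orthogonal to it. With $\kappa=q\theta d_3\approx E\rho^{-4}$, we have
$$V_1=\sum_{|n|\le m}V^{(n)}(y)e^{in\kappa s}.$$
Each $V^{(n)}$ is a sum of at most four exponentials, with amplitude $a/2$ and wave vectors of size $O(q)$. In particular,
$$V^{(0)}=-a(\cos k_1\cdot y+\cos k_2\cdot y),\qquad k_1=q(1,0,-j_1\theta),\quad k_2=q(0,1,-j_2\theta).$$
Let Φ be the normalized ground state of the oscillator
$$\mathfrak h=-\Delta_y+\tfrac a2\big((k_1\cdot y)^2+(k_2\cdot y)^2\big).$$
It is a Gaussian with widths comparable to ℓ. Its energy $E_0$ and the spectral gap above it are comparable to $E$.

**Lemma 5.1 (guided wave).** *For each channel there is a function $U=e^{i\beta s}\Phi(y)(1+\varpi(s,y))$, with real $\beta=1+O(a)$, such that on $|y|\le2\ell\Xi$,*
$$|(-\Delta+V_1-1)U|\lesssim\delta^{10}\Phi,$$
$$|\varpi|\lessapprox\rho,\qquad|\partial^k\varpi|\lessapprox\ell^{-|k|},\qquad|\partial_s\varpi|\lessapprox\delta . \tag{5.1}$$

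*Proof.* Since $q\ell=\rho^{1/2}$, we may replace each $V^{(n)}$ by a Taylor polynomial of sufficiently high fixed degree. We seek
$$U=e^{i\beta s}\sum_{|n|\lesssim m}U_n(y)e^{in\kappa s},$$
where $U_n/\Phi$ is a polynomial in $y/\ell$ of bounded degree. We measure such functions by the largest coefficient of this polynomial. The components of the residual are
$$R_n=\big((\beta+n\kappa)^2-1-\Delta_y\big)U_n+\sum_{n'}V^{(n')}U_{n-n'} .$$

Start with $U_0=\Phi$, $U_n=0$ for $n\ne0$, and $\beta^2=1+2a-E_0$. The anharmonic part of $V^{(0)}$ has size $a(q\ell)^4=E\rho$. So the following bounds hold with $j=1$:
$$R_0\lessapprox E\rho^j,\qquad R_n\lessapprox E\rho^{j-2}\quad(n\ne0). \tag{5.2}$$

Given (5.2), make three corrections.

- For $n\ne0$, subtract $R_n/(2n\kappa+n^2\kappa^2)$ from $U_n$. This change has size $\lessapprox\rho^{j+2}/|n|$.
- Cancel the component of $R_0$ along Φ by changing $\beta^2$ by $\lessapprox E\rho^j$.
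- Cancel the rest of $R_0$ by inverting $\mathfrak h-E_0$ on $\Phi^\perp$. This preserves the polynomial form and changes $U_0$ by $\lessapprox\rho^j$.

Since $a=E/\rho$ and $\sum1/|n|\lesssim\Xi$, the new $R_0$ is
$$\lessapprox E\rho\cdot\rho^j+a\rho^{j+2}\approx E\rho^{j+1}.$$
The other new components are $\lessapprox a\rho^j=E\rho^{j-1}$. Thus (5.2) holds with $j+1$, and a bounded number of steps gives the residual estimate.

The accumulated corrections have size $\lessapprox\rho/(1+|n|)$, and $|n\kappa|\lesssim q\le\ell^{-1}$. This proves the first two bounds in (5.1). For the last, put $\tilde U=e^{-i\beta s}U$ and use
$$-2i\beta\partial_s\tilde U=(\partial_s^2+\Delta_y-V_1+1-\beta^2)\tilde U+O(\delta^{10}\Phi).$$
Every term on the right is $\lessapprox\delta\Phi$. ∎

### 5.2. Bragg Cavities

Choose a multiple $L\approx\delta^{-5/3}\Xi^5$ of $2\pi/(q\theta)$. Cut the channels into segments $T$ by the planes $x_3\in L\mathbb Z$. The number of segments per unit volume is
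$$\mathfrak n=m^2(q/2\pi)^2/L\approx\delta^{5/3}\rho^{10}\Xi^{-5}. \tag{5.3}$$
We make all choices periodic under $\Gamma=(10L\mathbb Z)^2\times L\mathbb Z$.

Measure $s$ from the midpoint of $T$ and put $f(s)=\exp(-s^2\Xi^4/L^2)$. Let $\phi_T$ be a smooth cutoff at the natural scales, equal to 1 on $\{|s|\le L/8,\ |y|\le\ell\Xi\}$ and supported in $\{|s|\le L/4,\ |y|\le2\ell\Xi\}$. These supports are disjoint for segments of the same direction. Define
$$B_T=-4\phi_T\frac{f'}f\,\frac{\operatorname{Im}U^2}{|U|^2},\qquad V_2=\sum_T\varsigma_TB_T,\qquad V=V_1+V_2 .$$
The $\varsigma_T$ are uniform random signs, constant on Γ-orbits and independent between orbits.

We have $|B_T|\lesssim\mathfrak b:=\Xi^4/L$, and at most $m^2$ terms of $V_2$ are nonzero at any point. Hoeffding's inequality [5] bounds the probability that a random sign sum $\sum\varsigma_jc_j$ exceeds $x(\sum c_j^2)^{1/2}$ in modulus by $2e^{-x^2/2}$. The period cell has polynomial size in $1/\delta$, and $\nabla V_2$ is bounded. A union bound over a fine net therefore gives, with probability at least $3/4$,
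$$\|V_2\|_\infty\lesssim\mathfrak bm\,\Xi^{1/2}\approx\delta\,\Xi^{-1/2}.$$
On this event $|V|\le\delta$.

Put $U_T=U$ if $\varsigma_T=1$ and $U_T=iU$ otherwise. Let $u_T$ be $\phi_Tf\operatorname{Re}U_T$, normalized in $L^2$. Write $U_T=|U|e^{i\varphi}$. Where $\phi_T=1$, Lemma 5.1 gives
$$(-\Delta+V_1-1)(f\operatorname{Re}U_T)=2f'|U|\sin\varphi+O(\delta^2f|U|),$$
while
$$\varsigma_TB_Tf\operatorname{Re}U_T=-2f'|U|(\sin\varphi+\sin3\varphi).$$
The first harmonics cancel. By (5.1), the third harmonic has frequencies concentrated near $\pm3d$, so χ removes it up to a negligible error. The errors from the cutoff are negligible because of the Gaussian factors.

Choose a unit vector $e_T\perp d$, and define
$$v_T=\chi\Pi(e_Tu_T),\qquad\tilde u_T=\chi^2\Pi(e_Tu_T).$$
The symbol $(\chi^2\Pi-1)e_T$ vanishes at $\pm d$. Hence $\|\tilde u_T-e_Tu_T\|\lessapprox\ell^{-1}$, and likewise $\|v_T\|=1+o(1)$. Since $\|V_1+\varsigma_TB_T\|_\infty\lesssim\delta\rho^8$, we conclude that
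$$(A-1)v_T=r_T^0+r_T^1,\qquad\|r_T^0\|\lessapprox\delta^{5/3}\rho^{25/2}, \tag{5.4}$$
where
$$r_T^1=\chi\Pi\sum_{T'\ne T}\varsigma_{T'}B_{T'}\tilde u_T .$$

The Gram matrix of the $v_T$ is $1+o(1)$ in operator norm. Indeed, functions of the same direction are separated in space. Functions of different directions are separated in frequency by $\gtrsim\theta=\rho^{-9/2}\ell^{-1}$, so (5.1) makes their inner products negligible. All entries decay rapidly with the distance between the segments.

### 5.3. Interaction between Cavities

Let $\gamma=\delta^{8/5}$. Let $G_1$ be the operator $G$ of Theorem 4.1 formed with $V_1$ alone, so that it does not depend on the random signs. In this subsection $\mathbf A_0$ is also formed with $V_1$.

**Lemma 5.2 (interaction).** *For each $T$, we have $\mathbb E\|G_1Jr_T^1\|^2\lessapprox\delta^{11/6}\rho^{-5}$.*

*Proof.* Up to a negligible error, $\tilde u_T$ is supported in $\hat T=\{|s|\le L/3,\ |y|\le3\ell\Xi\}$. The segments $T'\ne T$ whose gratings meet $\hat T$ have directions $d'\ne d$ and lie in distinct Γ-orbits. After conditioning on $\varsigma_T$, the expectation is therefore the sum of the squared norms of the individual terms, up to a negligible error.

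The functions $\tilde u_T$ and $B_{T'}$ are sums of two waves, with carriers $\pm d$ and $\pm2d'$ respectively. Their envelopes have sizes $\lessapprox|\hat T|^{-1/2}$ and $\lesssim\mathfrak b$. By (5.1), each derivative of an envelope costs a factor $\lessapprox\ell^{-1}$, and one derivative along its own axis costs only $\lessapprox\delta$.

Put $\vartheta=|d-d'|$ and
$$\nu_{T'}^2=\mathfrak b^2\,|\hat T\cap\operatorname{supp}B_{T'}|\,/\,|\hat T| .$$
The sum of $\nu_{T'}^2$ over the segments of one direction is at most $\mathfrak b^2$. The intersection lies in a ball with center $x_0$ and radius $t\lessapprox\ell/\vartheta$, where $t\ge1$.

The terms of $B_{T'}\tilde u_T$ with carriers $\pm(2d'+d)$ are removed by χ, up to a negligible error. The others have carriers $k=\pm(2d'-d)$, for which $|k|^2-1=2\vartheta^2$. Up to sign, $k$ is within $O(\vartheta)$ of both axes.

Let $g$ be the image of one such term under $J\chi\Pi$, and put $\|g\|_t=\|\langle(x-x_0)/t\rangle g\|$. The product rule gives
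$$(\mathbf A_0-1)g=2\vartheta^2g+g_1,\qquad\|g\|_t\lessapprox\nu_{T'},\qquad\|g_1\|_t\lessapprox(\delta+\vartheta/\ell)\nu_{T'} .$$
The adjoint form of Lemma 2.2(a), summed over dyadic windows, gives $\|G_1g\|^2\lessapprox t\|g\|_t^2$, and likewise for $g_1$.

*Case I: $\vartheta\le\delta^{1/2}$.* We use this bound directly:
$$\|G_1g\|^2\lessapprox\ell\vartheta^{-1}\nu_{T'}^2 .$$

*Case II: $\vartheta>\delta^{1/2}$.* Write $2\vartheta^2G_1g=G_1(\mathbf A_0-1)g-G_1g_1$. We have
$$\|G_1(\mathbf A_0-1)g\|^2\le\|g\|\,\|(\mathbf A_0-1)g\|\lessapprox\vartheta^2\nu_{T'}^2 .$$
Hence
$$\|G_1g\|^2\lessapprox\big(\vartheta^{-2}+(\delta+\vartheta/\ell)^2\ell\vartheta^{-5}\big)\nu_{T'}^2 .$$

There are $O(\vartheta^2/\theta^2)$ directions at distance about ϑ from $d$, and $\mathfrak b^2/\theta^2\lesssim\delta^2$. A dyadic range of ϑ therefore contributes $\lessapprox\delta^2\ell\vartheta$ in Case I. In Case II it contributes
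$$\lessapprox\delta^2\big(1+\delta^2\ell\vartheta^{-3}+(\ell\vartheta)^{-1}\big).$$
Both quantities are $\lessapprox\delta^{5/2}\ell\lesssim\delta^{11/6}\rho^{-5}$. ∎

### 5.4. Proof of Theorem 1.3

By Markov's inequality, we can fix signs for which $|V|\le\delta$ and the average of $\|G_1Jr_T^1\|^2$ over one period is $\lessapprox\delta^{11/6}\rho^{-5}$.

The frequencies of $V_2$ are concentrated near $|\xi|=2$, whereas $\operatorname{supp}\psi_e$ has diameter less than 1.9. So $\psi_eV_2\psi_e$ is negligible in norm. By operator monotonicity of the square root and of the inverse, $\|Gr\|\approx\|G_1r\|$ for all $r$, where $G$ is formed with the full $V$.

Apply Theorem 4.1 with $\gamma=\delta^{8/5}$ and a small constant $s$. For small σ, (5.3) gives
$$\operatorname{rank}_\tau W_2\lessapprox\delta^{42/25},\qquad\text{hence}\qquad\operatorname{rank}_\tau W_2\le\mathfrak n/4 .$$
Put $g=\delta^{5/3}\rho^{12}=\delta^{5/3+\sigma}$, $z=1+ig$ and $\mathbf A_1=\mathbf A_0+W_1$. By the spectral theorem and a Neumann series,
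$$\|(\mathbf A_1-z)^{-1}r\|\le\frac\gamma g\|(\mathbf A_1-1-i\gamma)^{-1}r\|\lesssim\frac{\gamma^{1/2}}g\|Gr\| . \tag{5.5}$$

Consider the combinations $v=\sum_Tc_TJv_T$. They lie in $\operatorname{ran}P$ and form a space of dimension $\mathfrak n$ per unit volume. Write $(\mathbf A-1)v=r^0+r^1$ according to (5.4). The maps $c\mapsto r^0$ and $c\mapsto Gr^1$ have squared HS norms per unit volume equal to $\mathfrak n$ times the corresponding averages over $T$. By truncation of singular values in the Bloch fibers, there is a subspace of codimension at most $\mathfrak n/4$ per unit volume on which
$$\|r^0\|\lessapprox g\rho^{1/2}\|v\|,\qquad\|Gr^1\|\lessapprox\delta^{11/12}\rho^{-5/2}\|v\| .$$

Impose also $W_2(\mathbf A_1-z)^{-1}r^1=0$. This costs at most $\mathfrak n/4$ further dimensions and implies $(\mathbf A-z)^{-1}r^1=(\mathbf A_1-z)^{-1}r^1$. By (5.5), on a space of dimension at least $\mathfrak n/2$ per unit volume,
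$$\|(\mathbf A-z)^{-1}(\mathbf A-1)v\|\lessapprox\big(\rho^{1/2}+\delta^{1/20}\rho^{-29/2}\big)\|v\| .$$
For small σ and δ, the left side is therefore at most $\|v\|/2$.

If $v$ is orthogonal to the spectral subspace of $\mathbf A$ for $[1-g,1+g]$, then the left side is at least $\|v\|/\sqrt2$. Hence
$$\tau(1_{|A-1|\le g})\ge\mathfrak n/2 .$$

Finally, replace $V$ by a Γ-periodic function $V^*$ with values $\pm\delta$ that has the same mean as $V$ on every cube of a fine grid. As the mesh tends to zero, $\|\chi\Pi(V-V^*)\Pi\chi\|\to0$. We choose the mesh so that this norm is at most $\delta^2$.

Apply Lemma 2.1 to $\varepsilon^{-1}=1+V^*$. Since $\delta^2=o(g)$, the frequency interval $I=[1-g,1+g]$ satisfies
$$N(I)\ge\mathfrak n/2\gtrsim\rho^{-2}\Xi^{-5}N_0(I).$$
For small δ this is at least $\rho^{-1}N_0(I)=\delta^{-\sigma/12}N_0(I)$. ∎

## 6. Concluding Remarks

For lossless, isotropic, nonmagnetic media of sufficiently small contrast δ, we have proved the following.

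1. On frequency intervals of relative length at least $\delta^{5/3-\sigma}$, every periodic medium has asymptotically the density of states of vacuum, whatever its lattice or supercell.
2. No crystal, quasicrystal or non-crystalline medium has a complete gap that wide.
3. The first statement fails on intervals of relative length comparable to $\delta^{5/3+\sigma}$, even for two-phase crystals.

Three problems remain.

1. The crystals of Section 5 produce a peak in the density of states, and we do not show that they have a gap. Whether complete gaps can be much wider than the predicted order $\delta^2$ is open. Theorem 1.3 shows that any improvement of the exponent in Corollary 1.2 must use more than a vacuum law for the density of states.
2. We have not computed $\delta_0$, so the results give no numerical bound for glass or polymers.
3. The proof uses that ε is scalar. Anisotropic permittivities are not covered.
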